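# The Number of Matrix–Vector Products Needed to Match Deflated CG on Perturbed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a symmetric positive-definite system with matrix $A(t)=A+tE$, where $A\succeq I$, $\|E\|_F\le1$, $0<t\le1/2$, and the $k$ largest eigenpairs of $A$ are known. Deflated conjugate gradient (deflated CG) spends $k+\ell$ products with $A(t)$ on its first $\ell$ iterations. We ask how many products an arbitrary deterministic method needs, in exact arithmetic and in the worst case, to attain the same relative energy-norm error up to an additive $\varepsilon$. Let $\kappa$ be the $k$th largest eigenvalue of $A$. For $\ell\ge4$ and $\varepsilon<1/24$, the answer is, up to absolute constants,
$$N_0=\ell+\min\Big\{k,\ \ell\,\frac{\ell\log\kappa+\log(1/\varepsilon)}{\log(\kappa/t)}\Big\},$$
provided that $\kappa\ge(3N_0)^3$. For fixed $t$ and $\varepsilon$, this has order $\ell+\min\{k,\ell^2\}$. Under a stronger condition on $\kappa$, the latter lower bound persists, up to a factor $\log^2\ell$, for systems whose deflated matrix has at most $\ell$ distinct nonzero eigenvalues.

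## 1. Introduction

We consider a symmetric positive-definite (SPD) system $A(t)x=b$ whose matrix $A(t)=A+tE$ is close to a matrix $A$ with $k$ known dominant eigenpairs. This situation occurs when spectral information is recycled along a sequence of systems. In matrix-free applications, the cost of a solve is measured by the number of products with $A(t)$.

Deflated CG [13, 14] uses the known eigenvectors $S_k$ to project the system onto a complementary subspace. Before its first iteration, it spends $k$ products to form $A(t)S_k$. These products can be avoided by solving the coarse systems with matrix $S_k^\top A(t)S_k$ iteratively. Kahl and Rittich [9] derive sufficient tolerances for such inner solves from the theory of inexact Krylov methods [15].

Spectral preconditioners need no setup products. Their sensitivity to inexact eigenpairs is studied in [5, 6]. Diouane, Gürol, Mouhtal, and Orban [4] compare deflated CG with preconditioned CG (PCG) using a scaled spectral preconditioner. For simple eigenvalues and small $t$, they bound the squared error of $\ell+1$ PCG iterations by a multiple of the squared error of $\ell$ deflated iterations, plus a remainder of order $t^2$. The coefficient of that remainder can grow roughly like $(\lambda_k/\lambda_n)^{2\ell}$. This suggests a question: *can some other method match $\ell$ iterations of deflated CG with $O(\ell)$ products and a negligible remainder, and if not, how many products are needed?*

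The known lower bounds for linear systems do not answer it. The deterministic bounds of Nemirovsky and Yudin [11, 12] and the randomized bounds in [1, 3] use systems on which CG itself is slow. The bound in [3] that contains a term $k$ concerns outliers that are unknown to the method. Here the dominant eigenpairs of $A$ are given, and a hard system must be one on which deflated CG is fast.

Our objective is to determine the required number of products, up to absolute constants, for deterministic methods when $\lambda_k/\lambda_n$ is large enough. For a fixed perturbation size and a fixed small tolerance, it has order $\ell+\min\{k,\ell^2\}$. The upper bound comes from a standard inner–outer iteration. The main contribution is the lower bound, which shows that the better of exact deflation and this iteration is optimal in order. In particular, under the same assumptions, deflated CG with its full setup is optimal up to a factor $1+o(1)$ when $\ell\ll k\ll\ell^2$.

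The key step is a determinant estimate. It shows that $m\le k$ products can fix the deflated matrix to more than about $m/r$ digits, in base $\lambda_k/t$, on only $r$ directions. We use the remaining freedom to turn a hard system into one on which deflated CG terminates, without changing any product that the method has seen.

Section 2 describes deflated CG and the cost model. Section 3 gives the upper bound, and Section 4 the lower bounds. Section 5 combines them, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_X^2=x^\top Xx$, $X^+$ is the pseudoinverse, and $\mathcal R(X)$ is the range. The eigenvalues of $A$ are $\lambda_1\ge\dots\ge\lambda_n$, and $\Lambda_k=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. We write $\mathcal K_j(J,g)=\operatorname{span}\{g,\dots,J^{j-1}g\}$ and call $g$ cyclic if these spaces exhaust the whole space. The set $\mathbb P_j(0)$ consists of the polynomials $p$ with $\deg p\le j$ and $p(0)=1$. The relative CG error for an SPD matrix $J$ is
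$$e_j(J,g)=\min_{p\in\mathbb P_j(0)}\frac{\|J^{-1/2}p(J)g\|}{\|J^{-1/2}g\|}.$$
Arithmetic is exact throughout.

## 2. Deflated conjugate gradient and the cost model

Fix an integer $k\ge1$ and real numbers $\kappa\ge2$ and $0<t\le1/2$. Set $\eta=t/\kappa$.

**Definition 2.1.** An *admissible instance* consists of a symmetric matrix $A$ of any order $n>k$ with $\lambda_n\ge1$ and $\lambda_k=\kappa$, a symmetric matrix $E$ with $\|E\|_F\le1$, and a vector $b\neq0$. A *method with $m$ products* is a deterministic algorithm that receives $\Lambda_k$, corresponding orthonormal eigenvectors $S_k$, and $b$. It requests at most $m$ adaptively chosen products with $A(t)$ and returns a vector $x$. It may depend on all the fixed parameters, and its other computations are unrestricted.

Thus $t$ is an upper bound on the size of the perturbation. After completing $S_k$ to an orthonormal basis, we have
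$$A=\begin{bmatrix}\Lambda_k&0\\0&J\end{bmatrix},\qquad A(t)=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix},$$
where $I\preceq J\preceq\kappa I$ and $J$ is unknown to the method. Vectors are partitioned accordingly. Define
$$\Sigma=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad g=b_2-M_{21}M_{11}^{-1}b_1 .$$
The matrix $\Sigma^{-1}$ is the $(2,2)$ block of $A(t)^{-1}$, and $\Sigma\preceq M_{22}$. Hence the spectrum of $\Sigma$ lies in $[1/2,\kappa+1/2]$. With $x^*=A(t)^{-1}b$, block elimination gives, for every $x$,
$$\|x^*-x\|_{A(t)}^2=\|\Sigma^{-1}g-x_2\|_\Sigma^2+\|M_{11}^{-1/2}(b_1-M_{11}x_1-M_{12}x_2)\|^2. \tag{2.1}$$

The deflated matrix is $\operatorname{diag}(0,\Sigma)$; see [4]. Started in $\mathcal R(S_k)$, deflated CG applies CG to $\Sigma x_2=g$ from zero and chooses $x_1$ so that the last term of (2.1) vanishes. Its $\ell$th iterate $x^{\rm D}_\ell$ costs $k+\ell$ products. Iterates are held constant after termination. In particular, $x_\ell^{\rm D}=x^*$ whenever $g$ lies in an invariant subspace of $\Sigma$ of dimension at most $\ell$.

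We study the guarantee
$$\|x^*-x\|_{A(t)}\le\|x^*-x^{\rm D}_\ell\|_{A(t)}+\varepsilon\|x^*\|_{A(t)}\quad\text{for every admissible instance.} \tag{2.2}$$

**Definition 2.2.** Let $N(\ell,\varepsilon)$ be the least $m$ for which some method with $m$ products satisfies (2.2). Let $\varepsilon_\ell(m)$ be the infimum of the $\varepsilon\ge0$ for which some method with $m$ products satisfies (2.2).

We call $\|x^*-x\|_{A(t)}/\|x^*\|_{A(t)}$ the *relative error* of $x$.

## 3. Deflation with inexact coarse solves

To approximate $M_{11}^{-1}y$, take $s\ge1$ steps of the iteration $u\leftarrow u+\Lambda_k^{-1}(y-M_{11}u)$ from $u=0$. This costs $s-1$ products and returns $B_sy$, where
$$B_s=M_{11}^{-1/2}(I-F^s)M_{11}^{-1/2},\qquad F=I-M_{11}^{1/2}\Lambda_k^{-1}M_{11}^{1/2}.$$
The matrix $F$ is symmetric and similar to $\Lambda_k^{-1}(\Lambda_k-M_{11})$, so $\|F\|\le\eta$. Set
$$\Sigma_s=M_{22}-M_{21}B_sM_{12},\qquad g_s=b_2-M_{21}B_sb_1 .$$

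**Proposition 3.1.** Let $\ell,s\ge1$. Let $x_2$ be the $\ell$th CG iterate for $\Sigma_sx_2=g_s$, started from zero, and let $x_1=B_s(b_1-M_{12}x_2)$. This method uses at most $(s+1)(\ell+2)$ products and satisfies (2.2) with $\varepsilon=2\ell(3\kappa)^{\ell+1}\eta^s$.

*Proof.* A product with $\Sigma_s$ costs $s+1$ products with $A(t)$. Computing $g_s$ and $x_1$ costs $s$ products each.

Normalize $\|x^*\|_{A(t)}=1$, and put $\zeta=\eta^s\le1/4$ and $v=\Sigma^{-1}g$. By (2.1) with $x=0$, we have $\|M_{11}^{-1/2}b_1\|\le1$ and $\|v\|_\Sigma\le1$, so $\|v\|\le\sqrt2$. Since $\|M_{11}^{-1/2}M_{12}\|\le1/2$,
$$\|\Sigma_s-\Sigma\|\le\zeta/4,\qquad\|g_s-g\|\le\zeta/2 .$$
Thus $\Sigma_s\succeq\frac7{16}I$ and $(1-\zeta/2)\Sigma\preceq\Sigma_s\preceq(1+\zeta/2)\Sigma$. Moreover, $v_s=\Sigma_s^{-1}g_s$ satisfies $\|v_s-v\|\le2\zeta$.

Let $p\in\mathbb P_\ell(0)$ be the residual polynomial of deflated CG. Each root $\xi$ of $p$ is at least $1/2$, so $I-\Sigma/\xi$ and $I-\Sigma_s/\xi$ have norm at most $3\kappa$. Replacing these factors one at a time gives
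$$\|p(\Sigma_s)v_s-p(\Sigma)v\|\le2\zeta(3\kappa)^\ell+\ell\zeta(3\kappa)^{\ell-1}\le3\ell(3\kappa)^\ell\zeta .$$
The minimization property of CG and the bound $\|\Sigma\|^{1/2}\le\kappa$ now yield
$$\begin{aligned}\|v-x_2\|_\Sigma&\le2\kappa\zeta+(1+\zeta)\|p(\Sigma_s)v_s\|_\Sigma\\&\le\|x^*-x_\ell^{\rm D}\|_{A(t)}+\big(1+2\kappa+\tfrac54\ell(3\kappa)^{\ell+1}\big)\zeta .\end{aligned}$$
CG iterates started from zero increase in Euclidean norm [16], so $\|x_2\|\le\|v_s\|\le2$. The last norm in (2.1) is therefore $\|F^sM_{11}^{-1/2}(b_1-M_{12}x_2)\|\le2\zeta$. Adding the two bounds proves the result. ∎

## 4. Lower bounds for a perturbed system

In all the instances below, $\Lambda_k$ is a fixed matrix with distinct diagonal entries in $[\kappa,2\kappa]$, the smallest being $\kappa$, and $b=(0,g)$. The matrix $A$ will have simple eigenvalues, as in [4], and $\lambda_n=1$.

### 4.1. Krylov estimates

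The first lemma is the classical rotation argument of [11, 12]. We include its proof.

**Lemma 4.1.** Let $J_0$ be symmetric with cyclic vector $g$. Consider a deterministic procedure that makes $m$ products with a matrix and returns a vector. There is an orthogonal $Q$ with $Qg=g$ such that, on $J=Q^\top J_0Q$, the returned vector lies in $\mathcal K_{2m+2}(J,g)$.

*Proof.* Treat the output as query number $m+1$. Suppose that, on $J_i$, the first $i$ queries lie in $\mathcal K_{2i}(J_i,g)$, and let $v$ be the next query. Since $g$ is cyclic, some orthogonal $U$ fixes $\mathcal K_{2i+1}(J_i,g)$ pointwise and maps $v$ into $\mathcal K_{2i+2}(J_i,g)$. The matrix $J_{i+1}=U^\top J_iU$ agrees with $J_i$ on $\mathcal K_{2i}(J_i,g)$. The first $i+1$ queries are therefore unchanged, and they lie in $U^\top\mathcal K_{2i+2}(J_i,g)=\mathcal K_{2i+2}(J_{i+1},g)$. Induction finishes the proof. ∎

Let $J_0=\operatorname{diag}(\mu_0,\dots,\mu_{\nu-1})$ have distinct positive entries, and let $g$ have no zero entry. Put $\beta_j=\prod_{i\ne j}\mu_i/|\mu_i-\mu_j|$. Lagrange interpolation gives $1\le\sum_j\beta_j|p(\mu_j)|$ for $p\in\mathbb P_{\nu-1}(0)$. By the Cauchy–Schwarz inequality,
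$$e_{\nu-1}(J_0,g)^{-2}\le\Big(\sum_j\frac{g_j^2}{\mu_j}\Big)\Big(\sum_j\frac{\mu_j\beta_j^2}{g_j^2}\Big). \tag{4.1}$$

**Lemma 4.2.** Let $1\le d\le\nu$, $R\ge1$, and $0<\delta\le1$. Set $(\mu_j,g_j)=(1+j^2,1)$ for $0\le j<d$, and $(\mu_j,g_j)=(R(1+j^2),\delta)$ for $d\le j<\nu$. Then
$$e_{\nu-1}(J_0,g)\ge\frac{\min\{1,R^{d-1/2}\delta\}}{16.8}.$$

*Proof.* First let $R=1$. The factors of $\beta_j$ with $i>j$ exceed one, so extending the product to infinity gives an upper bound. The product formula for the sine gives $\prod_{i\ge1}(1+i^{-2})=\sinh(\pi)/\pi<4$ and, for $j\ge1$, $\prod_{i\ge1,\,i\ne j}i^2/|i^2-j^2|=2$. Hence
$$\beta_j\le\frac8{1+j^2}. \tag{4.2}$$
Now let $R\ge1$. For $j<d$, no factor of $\beta_j$ increases. For $j\ge d$, each of the $d$ factors with $i<d$ is divided by at least $R$, and the others are unchanged. Insert these bounds in (4.1) and use $\sum_{j\ge0}(1+j^2)^{-1}<2.1$. ∎

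**Corollary 4.3.** If $m\ge0$ and $(2m+3)^2\le\kappa$, every method with $m$ products has relative error at least $1/17$ on some admissible instance with $E=0$ and $n-k=2m+3$.

*Proof.* A product with $\operatorname{diag}(\Lambda_k,J)$ requires one product with $J$. Apply Lemmas 4.1 and 4.2 with $d=\nu=2m+3$ and $R=\delta=1$, and use (2.1). ∎

### 4.2. What $m$ products reveal about the deflated matrix

For positive integers $m$ and $r$, define
$$\omega=\frac{\eta}{72\kappa}\Big(\frac{\eta}{108m}\Big)^{2m/r}.$$
If $(2m+3)^3\le\kappa$, then $108m\le1/\eta$ and $72\kappa\le1/\eta^2$. In that case,
$$\omega\ge\eta^{3+4m/r}. \tag{4.3}$$

**Proposition 4.4.** Let $1\le r\le m\le k$. Let $J_0$ be symmetric of order at least $r$, with spectrum in $[1,\kappa)$ and cyclic vector $g$. For every method with $m$ products, there are an orthogonal $Q$ with $Qg=g$ and an $r$-dimensional subspace $\mathcal Z$ with the following property. If $G$ is symmetric, vanishes on $\mathcal Z$, and satisfies $\|G\|_F\le\omega$, then there is an admissible instance with
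$$b=(0,g),\qquad\Sigma^{-1}=Q^\top(J_0^{-1}+G)Q,$$
on which the method has relative error at least $e_{2m+2}(J_0,g)/\sqrt2$.

*Proof.* By orthogonalizing and adding queries, we may assume that the method makes exactly $m$ orthonormal queries $q_1,\dots,q_m$. Let $J=Q^\top J_0Q$, where $Q$ is chosen in Step 2. Set $A_0=A=\operatorname{diag}(\Lambda_k,J)$ and $\tau=\eta/(18m)$.

*Step 1: answering the queries.* Suppose that the answers $y_1,\dots,y_{i-1}$ have been given and $q_i$ is requested. Since $i\le k$, we can choose, by a fixed rule, a unit vector $f_i\in\mathcal R(S_k)$ orthogonal to these answers. Choose its sign so that $f_i^\top A_{i-1}q_i\ge0$. Define
$$L_i=I+\tau f_iq_i^\top,\qquad A_i=L_i^\top A_{i-1}L_i,\qquad y_i=A_iq_i .$$
If $\|A_{i-1}\|\le3\kappa$, then $\|A_i-A_{i-1}\|_F\le9\tau\kappa=t/(2m)$. By induction,
$$\|A_i-A\|_F\le t/2,\qquad\|A_i\|\le3\kappa\qquad(i\le m).$$
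For $j<i$, we have $L_iq_j=q_j$ and $L_i^\top y_j=y_j$. Earlier answers therefore remain valid, and $A_mq_j=y_j$ for all $j$. Moreover,
$$f_i^\top y_i=(1+\tau q_i^\top f_i)\,f_i^\top A_{i-1}(q_i+\tau f_i)\ge(1-\tau)\tau(\kappa-t/2)\ge\tau\kappa/2. \tag{4.4}$$
Each $L_i$ leaves the second block of every vector unchanged. Consequently, the $(2,2)$ block of $A_i^{-1}=L_i^{-1}A_{i-1}^{-1}L_i^{-\top}$ equals $J^{-1}$ for every $i$.

*Step 2: choosing $Q$.* We have $A_i=(L_1\cdots L_i)^\top A(L_1\cdots L_i)$. The vector $L_1\cdots L_{i-1}f_i$ has zero second block, so the sign test for $f_i$ does not involve $J$. Computing $y_i$ takes one product with $J$. The method and Step 1 together thus form a deterministic procedure that makes $m$ products with $J$ and returns $x_2$. Lemma 4.1 supplies $Q$ such that
$$\|J^{-1}g-x_2\|_J\ge e_{2m+2}(J_0,g)\,\|J^{-1/2}g\|. \tag{4.5}$$

*Step 3: choosing $\mathcal Z$.* Let $Y=[y_1,\dots,y_m]$, with row blocks $Y_1$ and $Y_2$. Then $\|Y\|\le3\kappa$. By (4.4), each column of $Y_1$ is at distance at least $\tau\kappa/2$ from the span of the preceding columns. The singular values $\sigma_1\ge\dots\ge\sigma_m$ of $Y_1$ therefore satisfy
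$$\Big(\frac{\sigma_{m-r+1}}{3\kappa}\Big)^r\ge\prod_{i=1}^m\frac{\sigma_i}{3\kappa}\ge\Big(\frac\tau6\Big)^m .$$
Let $\bar Y_1$ be the truncated singular value decomposition of $Y_1$ of rank $m-r+1$, and set $\Psi=[\,-Y_2\bar Y_1^+\ \ I\,]$. Then $\|\Psi\|^2\le2(6/\tau)^{2m/r}$, and $\Psi Y=Y_2(I-\bar Y_1^+Y_1)$ has rank at most $r-1$. Also $\Psi b=g$. Choose an $r$-dimensional $\mathcal Z$ containing $g$ and $\mathcal R(Q\Psi Y)$.

*Step 4: inserting $G$.* Set $\Gamma=\Psi^\top Q^\top GQ\Psi$. Then $\Gamma Y=0$, $\Gamma b=0$, and $\|\Gamma\|_F\le\eta/(36\kappa)$. In particular, $A_m^{-1}+\Gamma\succeq I/(6\kappa)$. Define
$$A(t)=(A_m^{-1}+\Gamma)^{-1}.$$
We have $\|A(t)-A_m\|_F=\|A(t)\Gamma A_m\|_F\le18\kappa^2\|\Gamma\|_F\le t/2$. Thus $E=(A(t)-A)/t$ defines an admissible instance, and $\Sigma^{-1}$ has the stated form.

Since $A(t)^{-1}y_j=q_j$, the method receives the same answers on this instance and returns the same $x$. Since $\Gamma b=0$, we have $x_2^*=J^{-1}g$ and $\|x^*\|_{A(t)}=\|J^{-1/2}g\|$. The result follows from (4.5) and $A(t)\succeq A/2$. ∎

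### 4.3. Systems on which deflated CG terminates

We next choose $G$ so that $g$ lies in a small invariant subspace. The difficulty is that we have no control over $\mathcal Z$. We represent the invariant subspace as a graph, as in Stewart's perturbation theory [17], and select coordinates by the maximal-volume principle [7].

**Lemma 4.5.** Let $1\le r<d\le\nu$ and $125\le\nu^3\le\kappa$. Let $H=\operatorname{diag}(h_j)$ have order $\nu$, with entries in $(0,1]$ that are pairwise at least $\kappa^{-2}$ apart. Let the first $d$ entries of $g$ equal $1$ and the others equal $\delta$, where $0<\delta\le\kappa^{-8r-9}$. For every $r$-dimensional subspace $\mathcal Z$, there is a symmetric $G$ vanishing on $\mathcal Z$, with $\|G\|_F\le\kappa^{4r+3}\delta$, such that $g$ lies in an invariant subspace of $H+G$ of dimension at most $d+2r$.

*Proof.* *Step 1: selecting coordinates.* Let the columns of $Z$ be an orthonormal basis of $\mathcal Z$. Choose a unit vector $u$, supported on the first $r+1$ indices, with $Z^\top u=0$. For a vector $c$, write
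$$\phi_c(h)=\sum_{j:\,c_j\neq0}\frac{c_jg_j}{h-h_j}.$$
Call an index $i$ beyond the first $d$ *exceptional* if $|\phi_u(h_i)|<\kappa^{-4r-1}$.

There are at most $r$ exceptional indices. Indeed, $\phi_u=\psi/\chi$, where $\deg\psi\le r$ and $\chi(h)$ is the product of $h-h_j$ over the first $r+1$ indices. Note that $|\chi|\le1$ on $(0,1]$. Interpolation at $r+1$ exceptional points would give $|\psi|<(r+1)\kappa^{-2r-1}$ on $(0,1]$. Then $|u_j|=|\psi(h_j)/\chi'(h_j)|<(r+1)/\kappa$ on the support of $u$, and $\|u\|<\nu^{3/2}/\kappa<1$, a contradiction.

Let $Z_0$ be an $r\times r$ submatrix of $Z$ with largest absolute determinant. By Cramer's rule, the entries of $ZZ_0^{-1}$ have modulus at most one, so $\|Z_0^{-1}\|\le\nu$. Let $\mathcal I$ consist of the first $d$ indices, the exceptional indices, and the row indices of $Z_0$. Then $|\mathcal I|\le d+2r$. If $\mathcal I$ contains every index, take $G=0$. Otherwise list $\mathcal I$ first, regard $u$ as a vector indexed by $\mathcal I$, and write
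$$H=\operatorname{diag}(H',H''),\qquad g=\begin{bmatrix}g'\\g''\end{bmatrix},\qquad Z=\begin{bmatrix}Z'\\Z''\end{bmatrix},\qquad\sigma_{\min}(Z')\ge1/\nu .$$

*Step 2: constructing the subspace.* Let $\rho=\kappa^{-4r-5}$. For a matrix $T$ with $\|T\|\le\rho$, put $W=\begin{bmatrix}I\\T\end{bmatrix}$. The matrix $Z^\top W$ has full row rank, and $\|(Z^\top W)^+\|\le2\nu$. Define
$$w=u-(Z^\top W)^+Z^\top Wu,\qquad c=W^\top Ww .$$
Then $Z^\top Ww=0$ and $\|w\|\le1$. Since $\|Z^\top Wu\|=\|Z''^\top Tu\|\le\rho$, we obtain $\|c-u\|\le3\nu\rho$ and $\|c\|\le2$. For $i\notin\mathcal I$,
$$|\phi_c(h_i)|\ge\kappa^{-4r-1}-3\nu^{3/2}\kappa^2\rho\ge\tfrac12\kappa^{-4r-1}.$$
We may therefore define, for $i\notin\mathcal I$ and $j\in\mathcal I$,
$$a_i=\frac{\delta}{\phi_c(h_i)},\qquad\widetilde T_{ij}=\frac{a_ic_j}{h_i-h_j}.$$
These satisfy $\|a\|\le2\sqrt\nu\,\kappa^{4r+1}\delta$ and $\|\widetilde T\|\le\kappa^2\|a\|\|c\|\le\kappa^{4r+4}\delta\le\rho$. The map $T\mapsto\widetilde T$ is continuous, so Brouwer's theorem gives a fixed point. At that point, $Tg'=g''$ and $H''T-TH'=ac^\top$. Equivalently,
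$$g=Wg',\qquad HW=WH'+\begin{bmatrix}0\\a\end{bmatrix}c^\top. \tag{4.6}$$

*Step 3: making it invariant.* Set
$$\hat c=Ww,\qquad\hat a=\begin{bmatrix}0\\a\end{bmatrix}-W(Z^\top W)^+Z''^\top a,\qquad G=-\hat a\hat c^\top-\hat c\hat a^\top .$$
Both $\hat a$ and $\hat c$ are orthogonal to $\mathcal Z$, so $G$ vanishes on $\mathcal Z$. Since $\hat c^\top W=c^\top$, (4.6) gives
$$(H+G)W=W\big(H'+(Z^\top W)^+Z''^\top ac^\top-w\hat a^\top W\big).$$
Thus $\mathcal R(W)$ is invariant and contains $g$. Finally, $\|\hat c\|\le2$ and $\|\hat a\|\le5\nu\|a\|$, so $\|G\|_F\le40\nu^{3/2}\kappa^{4r+1}\delta\le\kappa^{4r+3}\delta$. ∎

**Theorem 4.6.** Let $\ell\ge4$, $1\le m\le k$, and $(2m+3)^3\le\kappa$. Let $r$ be an integer with $1\le r<\ell/3$. For every method with $m$ products, there is an admissible instance on which $x_\ell^{\rm D}=x^*$ and the method has relative error at least
$$\tfrac1{24}\min\{1,\ \kappa^{\ell/3-9r-7}\omega\}. \tag{4.7}$$
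Moreover,
$$\varepsilon_\ell(m)\ge\min\{\tfrac1{24},\ \kappa^{\ell/6}\eta^{300m/\ell}\}. \tag{4.8}$$

*Proof.* Let $\nu=2m+3$. If $\nu\le\ell$, both claims follow from Corollary 4.3. Assume that $\nu>\ell$, so that $r\le m$ and $\ell\le4m$. Take $J_0$ and $g$ from Lemma 4.2 with
$$d=\ell-2r,\qquad R=\kappa^{1/3},\qquad\delta=\kappa^{-8r-7}\omega .$$
The eigenvalues of $J_0$ lie in $[1,\kappa)$ and are at least $1$ apart, so their reciprocals are at least $\kappa^{-2}$ apart. Since $\omega\le\kappa^{-2}$, Lemma 4.5 applies to $H=J_0^{-1}$ and the subspace $\mathcal Z$ of Proposition 4.4. It gives a matrix $G$ with $\|G\|_F\le\omega$.

On the resulting instance, $g$ lies in an invariant subspace of $\Sigma$ of dimension at most $\ell$, and hence $x^{\rm D}_\ell=x^*$. The bound (4.7) follows from Proposition 4.4 and Lemma 4.2, because $16.8\sqrt2<24$ and $R^{d-1/2}\ge\kappa^{\ell/3-r}$.

Now take $r=\lceil\ell/54\rceil$, which is less than $\ell/3$. Using (4.3), $\eta\le1/\kappa\le1/24$, and $\ell\le4m$, we obtain
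$$\tfrac1{24}\kappa^{\ell/3-9r-7}\omega\ge\kappa^{\ell/6}\eta^{20+216m/\ell}\ge\kappa^{\ell/6}\eta^{300m/\ell}.$$
This proves (4.8). ∎

### 4.4. Deflated matrices with few distinct eigenvalues

In Theorem 4.6, termination depends on the right-hand side. We now construct hard systems for which deflated CG terminates within $\ell$ steps for every right-hand side. The next lemma collapses clusters of eigenvalues while leaving a prescribed subspace untouched.

**Lemma 4.7.** Let $H_0$ be symmetric with $d$ distinct eigenvalues $h_1,\dots,h_d$, pairwise at least $\gamma$ apart. Let $H$ be symmetric with $\|H-H_0\|_F\le\delta\le\gamma/50$. For every $r$-dimensional subspace $\mathcal Z$, there is a symmetric $G$ vanishing on $\mathcal Z$, with $\|G\|_F\le4\delta$, such that $H+G$ has at most $d+8r$ distinct eigenvalues.

*Proof.* Let $\Pi$ be the orthogonal projector onto $\mathcal Z$, and let $\mathcal E_j$ be the eigenspaces of $H_0$. The compressions of $\Pi$ to the $\mathcal E_j$ are positive semidefinite, and their traces sum to $r$. Let $\mathcal F_j\subseteq\mathcal E_j$ be spanned by the eigenvectors of the $j$th compression with eigenvalue at most $1/4$. The codimensions $n_j=\dim\mathcal E_j-\dim\mathcal F_j$ sum to at most $4r$.

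Let $\mathcal D$ be the space of sums $D=\sum_jD_j$, where $D_j$ is symmetric with range in $\mathcal F_j$. Let $\mathcal P$ be the Frobenius-orthogonal projection onto $\mathcal D$, and set $G(D)=(I-\Pi)D(I-\Pi)$. For $D\in\mathcal D$,
$$\langle D,G(D)\rangle\ge\|D\|_F^2-2\sum_j\operatorname{tr}(\Pi D_j^2)\ge\tfrac12\|D\|_F^2 .$$
Hence $\mathcal L:D\mapsto\mathcal PG(D)$ is invertible on $\mathcal D$, with $\|\mathcal L^{-1}\|\le2$.

For $\|D\|_F\le4\delta$, put $\Delta=H-H_0+G(D)$, so that $\|\Delta\|_F\le5\delta$. The compression of $H_0+\Delta-h_jI$ to $\mathcal E_j^\perp$ has an inverse of norm at most $2/\gamma$. Eliminating this block leaves a Schur complement $\Delta_{jj}-X_j$ on $\mathcal E_j$, where $\Delta_{jj}$ is the compression of $\Delta$ and $\|X_j\|_F\le(2/\gamma)\|\Delta|_{\mathcal E_j}\|_F^2$. Thus $X(D)=\bigoplus_jX_j$ satisfies $\|X(D)\|_F\le50\delta^2/\gamma\le\delta$.

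The continuous map $D\mapsto\mathcal L^{-1}\mathcal P\big(X(D)-H+H_0\big)$ preserves the ball $\|D\|_F\le4\delta$, so it has a fixed point. There $\mathcal P(\Delta-X)=0$. The $j$th Schur complement then has a zero principal block on $\mathcal F_j$, and its rank is at most $2n_j$. Therefore $H+G(D)-h_jI$ has nullity at least $\dim\mathcal E_j-2n_j$. At most $8r$ eigenvalues of $H+G(D)$ lie outside $\{h_1,\dots,h_d\}$. ∎

Tight clusters are known to delay CG [2, 8]. The spectrum used below is in the spirit of the multiscale example of Musco, Musco, and Sidford [10].

**Theorem 4.8.** Let $1\le m\le k$, $\kappa\ge(2m+4)^{80}$, and $s=\lceil\log_2(m+2)\rceil$. Suppose that
$$ms^2\le10^{-4}\,\ell^2\,\frac{\log\kappa}{\log(\kappa/t)}. \tag{4.9}$$
For every method with $m$ products, there is an admissible instance on which $\Sigma$ has at most $\ell$ distinct eigenvalues and the method has relative error at least $1/26$.

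*Proof.* By Corollary 4.3, we may assume that $\ell<2m+3$, so $\ell\le4m$. Then (4.9) implies $\ell\ge2500s^2$. Set
$$w=\Big\lfloor\frac\ell{2s+2}\Big\rfloor,\qquad r=\Big\lfloor\frac\ell{16}\Big\rfloor,\qquad R=\kappa^{1/(2s)},\qquad\delta_0=R^{-w/4}.$$
We have $\ell/(8s)\le w\le2^s$ and $\ell/32\le r\le m$. Also $\kappa\ge2^{80s}$, so $R\ge2^{40}$. By (4.9),
$$\delta_0\le\kappa^{-\ell/(64s^2)}\le\eta^{156m/\ell}\le\eta^{5+4m/r}. \tag{4.10}$$

The diagonal entries of $J_0$ form $s+1$ groups. Group $0$ consists of $1+j^2$ for $0\le j<w$. For $1\le\alpha\le s$, group $\alpha$ consists of $w$ clusters, indexed by $j$:
$$R^\alpha w^3\,(1+j/w+i\delta_0),\qquad0\le j<w,\quad0\le i<2^\alpha .$$
By (4.10), $2^s\delta_0\le1/(2w)$. The entries are therefore distinct, group $\alpha\ge1$ lies in $[R^\alpha w^3,2R^\alpha w^3]$, and all entries lie in $[1,\kappa)$. Their number is $\nu=w(2^{s+1}-1)\ge2m+3$.

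We bound the product $\beta$ in (4.1) for an entry in cluster $j$ of group $\alpha\ge1$. Its factors fall into four classes.

- Its own cluster contributes at most $(2/\delta_0)^{2^\alpha}$.
- The other clusters of its group contribute at most $22^{w2^\alpha}$, because $\prod_{j'\ne j}4w/|j-j'|\le(8w)^{w-1}/(w-1)!\le22^w$.
- The lower groups contain at least $w2^{\alpha-1}$ entries, each contributing at most $4/R$.
- The higher groups contribute at most $\exp\big(4w2^\alpha\sum_{h\ge1}(2/R)^h\big)\le2^{w2^\alpha}$. Here we use $(1-z)^{-1}\le\exp(2z)$ for $0\le z\le1/2$.

Consequently,
$$\beta\le\big[2(88R^{-1/4})^w\big]^{2^\alpha}\le4^{-w2^\alpha}.$$
These bounds sum to at most $1$ over all entries of all groups $\alpha\ge1$. For entry $j$ of group $0$, (4.2) and the same exponential inequality give $\beta\le8\exp(8/R)/(1+j^2)$. The sum of all the $\beta_j$ is thus at most $18$. Choosing $g_j=\sqrt{\mu_j\beta_j}$ in (4.1) yields $e_{2m+2}(J_0,g)\ge1/18$.

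Let $H=J_0^{-1}$, and obtain $H_0$ by replacing $i$ with $0$ in every cluster. Then $H_0$ has $w(s+1)\le\ell/2$ distinct eigenvalues, pairwise at least $\kappa^{-2}$ apart. Moreover, $\|H-H_0\|_F\le\sqrt\nu\,2^s\delta_0\le\delta:=\kappa\delta_0$. By (4.10) and (4.3), $\delta\le\kappa^{-2}/50$ and $4\delta\le\omega$.

Lemma 4.7 and Proposition 4.4 now give an instance on which $\Sigma$ has at most $\ell/2+8r\le\ell$ distinct eigenvalues. The relative error is at least $1/(18\sqrt2)>1/26$. ∎

## 5. Computational complexity: deflated CG versus deterministic methods

Combining the preceding bounds gives the main result.

**Theorem 5.1.** Let $\ell\ge4$ and $0<\varepsilon<1/24$. Define
$$\Phi=\ell\,\frac{\ell\log\kappa+\log(1/\varepsilon)}{\log(\kappa/t)},\qquad N_0=\ell+\min\{k,\Phi\}.$$
Then
$$N(\ell,\varepsilon)\le\min\{k+\ell,\ 3\ell+8\Phi\}.$$
If $\kappa\ge(3N_0)^3$, then also
$$N(\ell,\varepsilon)\ge\max\big\{\ell/4,\ \min\{k,\Phi/1800\}\big\},$$
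and hence $N(\ell,\varepsilon)=\Theta(N_0)$ with absolute constants.

*Proof.* Deflated CG uses $k+\ell$ products. Since $2\ell(3\kappa)^{\ell+1}\le\kappa^{5\ell}$, Proposition 3.1 with $s=\lceil5\Phi/\ell\rceil$ gives (2.2) using at most $(5\Phi/\ell+2)(\ell+2)\le3\ell+8\Phi$ products.

For the lower bound, let $m=N(\ell,\varepsilon)$. There is nothing to prove if $m>N_0$. Otherwise $2m+3\le3N_0$, so $(2m+3)^3\le\kappa$. Corollary 4.3 forces $2m+3>\ell$, and thus $m\ge\ell/4$. If $m\le k$, then (4.8) gives $\varepsilon\ge\kappa^{\ell/6}\eta^{300m/\ell}$. Taking logarithms yields $m\ge\Phi/1800$. ∎

When the lower bound applies and $k\le\Phi/1800$, we obtain $k\le N(\ell,\varepsilon)\le k+\ell$. Every deterministic method satisfying (2.2) then needs, in the worst case, at least as many products as the entire deflation setup. When $\Phi\ll k$, the inner–outer method is optimal in order, and its cost is independent of $k$.

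Some condition on $\kappa$ is necessary. The spectral preconditioner of [4] with scaling $\theta=\kappa$ places the spectrum in $[1/2,\kappa+1/2]$. Therefore $N(\ell,\varepsilon)=O(\sqrt\kappa\log(1/\varepsilon))$ for all $k$ and $\ell$.

The next proposition describes which remainders are attainable with a given budget. It concerns bounds that are uniform over admissible instances, whereas the constants and the range of $t$ in [4] depend on the instance.

**Proposition 5.2.** Let $\ell\ge4$, $1\le m\le k$, and $(2m+3)^3\le\kappa$. Regard $\varepsilon_\ell(m)$ as a function of $t$.

(i) Let $p\ge1$ be an integer. If $m\ge(p+1)(\ell+2)$, then $\varepsilon_\ell(m)=O(t^p)$ as $t\to0$. Conversely, this order requires $m\ge\frac{p-1}2\lfloor(\ell-1)/3\rfloor$.

(ii) Let $m\le a\ell$ and $\ell\ge3600a$. If $\varepsilon_\ell(m)\le Ct$ for all $t\in(0,1/2]$, then $C\ge\kappa^{\ell/(3600a)}/24$.

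*Proof.* For (i), Proposition 3.1 with $s=p$ gives the first claim. With $r=\lfloor(\ell-1)/3\rfloor$, the bound (4.7) is a positive multiple of $t^{1+2m/r}$ for small $t$, which gives the second.

For (ii), take $t=\kappa^{1-\ell/(1800a)}\le\kappa^{-\ell/(3600a)}\le1/2$. Then $\kappa^{\ell/6}\eta^{300m/\ell}\ge1$, and (4.8) gives $Ct\ge1/24$. ∎

Under these assumptions, each further power of $t$ in the remainder costs on the order of $\ell$ products. Moreover, a uniform first-order remainder obtained with $O(\ell)$ products must have a coefficient exponential in $\ell$, whatever deterministic method is used.

## 6. Conclusion

We determined, up to absolute constants, the number of products that a deterministic method needs to match $\ell$ iterations of deflated CG on every admissible perturbed system, provided that $\kappa$ is at least a constant times the cube of that number. For a fixed perturbation size and a fixed small tolerance, the number has order $\ell+\min\{k,\ell^2\}$. For larger $\kappa$, a lower bound of order $\min\{k,\ell^2/\log^2\ell\}$ holds even when the deflated matrix has at most $\ell$ distinct nonzero eigenvalues.

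These are worst-case results in exact arithmetic. The hard systems are very sensitive to perturbation, and the constants have not been optimized. The results are therefore compatible with the good performance of spectral preconditioning in the experiments of [4].

It remains open whether the lower bounds hold for randomized methods, and whether the logarithmic loss in Theorem 4.8 can be removed.

## References

[1] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020.

[2] E. Carson, J. Liesen, and Z. Strakoš, *Towards understanding CG and GMRES through examples*, arXiv:2211.00953.

[3] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[4] Y. Diouane, S. Gürol, O. Mouhtal, and D. Orban, *Deflation-based spectral preconditioning for the conjugate gradient method on perturbed systems*, arXiv:2610.28808, 2026.

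[5] H. Elzayyadi and J. M. Tabeart, *The influence of the cluster point on rounding errors and sensitivity in the spectral limited-memory preconditioner*, arXiv:2609.27652, 2026.

[6] L. Giraud and S. Gratton, *On the sensitivity of some spectral preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006).

[7] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997).

[8] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989).

[9] K. Kahl and H. Rittich, *The deflated conjugate gradient method: Convergence, perturbation and accuracy*, Linear Algebra Appl., 515 (2017).

[10] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, Proc. SODA, 2018.

[11] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

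[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] R. A. Nicolaides, *Deflation of conjugate gradients with applications to boundary value problems*, SIAM J. Numer. Anal., 24 (1987).

[14] Y. Saad, M. Yeung, J. Erhel, and F. Guyomarc'h, *A deflated version of the conjugate gradient algorithm*, SIAM J. Sci. Comput., 21 (2000).

[15] V. Simoncini and D. B. Szyld, *Theory of inexact Krylov subspace methods and applications to scientific computing*, SIAM J. Sci. Comput., 25 (2003).

[16] T. Steihaug, *The conjugate gradient method and trust regions in large scale optimization*, SIAM J. Numer. Anal., 20 (1983).

[17] G. W. Stewart, *Error and perturbation bounds for subspaces associated with certain eigenvalue problems*, SIAM Rev., 15 (1973).
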